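# Audited Buffered SGD: The Minimax Rate of Asynchronous Byzantine Learning under Arbitrary Arrival Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous Byzantine learning (ABL), a server without training data learns from workers that report at their own pace, and up to $r$ of them lie. Workers may join and leave. The liars may send a constant fraction of all gradients, in bursts during which no loyal worker is heard. We show that in this setting the number of gradients needed to find an $\varepsilon$-stationary point of an $L$-smooth non-convex loss is, up to logarithmic factors,
$$\frac{L\Delta}{\varepsilon^2}\Big(1+\tau+\frac{\sigma^2}{\varepsilon^2}\Big)+r\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\sqrt{L\Delta}}{\varepsilon}\Big).$$
Here $\Delta$ is the initial gap, $\sigma^2$ the variance and $\tau$ the delay. The first term is the cost of learning without attack. Each Byzantine worker adds a one-time, lower-order cost, which does not grow with the number of gradients it sends. The bound is attained by a new method, audited buffered SGD (ABSGD), against an omniscient adversary that chooses the arrival order, the delays and the corruptions adaptively. It depends on neither the dimension nor the number of workers.

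**Keywords:** asynchronous Byzantine learning, buffer, minimax rate, non-convex optimization, online robust estimation

## 1. Introduction

Distributed learning often runs on machines that the server does not control. Byzantine learning (BL) studies training when some of these machines send arbitrary messages.

In synchronous BL, all $m$ workers report in every round, and the server applies a robust rule such as Krum (Blanchard et al., 2017) or the median (Yin et al., 2018). Methods that also use history converge exactly (Alistarh et al., 2018; Allen-Zhu et al., 2021; Karimireddy et al., 2021). For non-convex losses with $r$ proportional to $m$, their bounds require about $rL\Delta\sigma^2/\varepsilon^4$ gradients, which is $r$ times the attack-free cost.

When workers are slow or offline, asynchronous BL (ABL) is needed. Kardam (Damaskinos et al., 2018) filters single gradients, and Zeno++ (Xie et al., 2020) scores them on data held by the server. BASGD (Yang and Li, 2020), the starting point of this paper, needs no such data. It collects gradients in buffers and aggregates the buffers robustly, but its bounds contain terms that do not vanish as training continues. Dahan and Levy (2024) obtain vanishing error for convex losses, assuming that each worker keeps a nearly steady pace and that Byzantine updates are a minority in every prefix of the run. Throttle (Otsuka et al., 2026) handles non-convex losses and flooding. Its rounds require every worker to report, and its bound has an error floor.

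To our knowledge, the optimal rate of non-convex ABL was unknown when nothing is promised about who reports when. There are three obstacles. Byzantine workers can hide a bias inside the noise at every step, so they must be judged on their whole history. During a burst the loyal workers are the outliers, so removing outliers can remove the wrong workers. Finally, $k$ consecutive bad steps can raise the loss by order $k^2$, while $k$ good steps may lower it only by order $k$.

In this paper, we propose audited buffered SGD (ABSGD), which overcomes all three. The main contributions are as follows:

- We prove that ABSGD attains the complexity in the abstract for arbitrary arrival orders, when Byzantine workers send up to a small constant fraction of the gradients. The leading term does not contain $r$. This improves the dependence on $r$ even over the synchronous bounds above.
- We give an online aggregation function that never removes a worker. It remains accurate where Byzantine gradients are a small minority, although they may be the majority elsewhere. It is a convex program of polynomial size.
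- We show, by adapting known hard instances, that the bound is optimal up to logarithmic factors for every arrival order in which no worker is too frequent.

The closest earlier work on estimation is Kane et al. (2024), who introduced online robust mean estimation and analyzed a filter by a recursive argument over time. There, every source reports in every round. Our aggregation function also draws on convex relaxations of identifiability proofs (Hopkins and Li, 2018; Kothari et al., 2018), matrix exponential weights (Arora and Kale, 2007; Dong et al., 2019), online load balancing (Aspnes et al., 1997) and the be-the-leader argument (Kalai and Vempala, 2005). Rewinding at several scales comes from interactive coding (Schulman, 1992). Loss differences were expressed through gradients along segments by Cutkosky et al. (2023).

## 2. Preliminary

### 2.1 Distributed Learning Framework

The server starts from $w^0\in\mathbb R^d$ and seeks $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$. It has no training instances and never sees loss values. It issues $T$ *jobs*. At job $t$:

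1. The adversary names a worker.
2. The server chooses a point $w_t$, using the workers' identities, the replies delivered so far and fresh random coins.
3. A stochastic gradient $g_t$ at $w_t$ is drawn.

The adversary decides when the reply is delivered. It is due before job $t+\tau+1$ is issued, or before the server outputs $\hat w$ if there is no such job. An overdue reply is recorded as $0$. The number of workers is unrestricted, and a worker may appear only once.

### 2.2 Byzantine Worker

The adversary is omniscient. It knows $F$ and all past samples and coins, including the gradient just drawn, but not future randomness. At any time it may declare a worker *Byzantine*, up to $r$ workers in total, where $1\le r\le T$. It may alter or withhold any undelivered reply of such a worker. The other workers are *loyal*, and their replies arrive unchanged and on time.

As in Yang and Li (2020), heavily delayed workers count towards $r$. Our $r$ counts workers over the whole run, rather than at one iteration.

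Unmarked matrix norms and inner products are Frobenius. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $x_+=\max(x,0)$.

## 3. Audited Buffered SGD

ABSGD has three components: buffers at several time scales, an aggregation function, and audits that roll the model back.

In this section and in the proof of Theorem 1, we replace $F(w)$ by $(L/\varepsilon^2)F(\varepsilon w/L)$. Then $L=\varepsilon=1$, and the initial gap is at most $K=L\Delta/\varepsilon^2$. We assume $K>1/2$, since otherwise $\|\nabla F(w^0)\|\le\sqrt{2K}\le1$. The parameters are
$$\ell=1+\log_2T,\quad \eta=\frac{10^{-4}}{\ell},\quad J=\Big\lceil\log_2\frac{100K}{\eta}\Big\rceil,\quad N=3\cdot2^J,\quad Q=N(J+1),$$
$$b=\Big\lfloor\frac{0.95T}{Q}\Big\rfloor,\quad n=\Big\lceil\frac Tr\Big\rceil,\quad R=3r,\quad \Lambda=\eta^8nb,\quad \theta=\frac{\eta}{\ell^2\Lambda},\quad h_0=\frac{4000R\ell}{b}.$$

### 3.1 Buffer

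The run consists of $N$ *slots*. Each has $(J+1)b$ working jobs followed by $\tau$ idle jobs, whose replies are ignored. Jobs left after slot $N$ are also idle.

For a *level* $0\le j\le J$ and a multiple $u$ of $2^j$, the *window* $I=(j,u)$ consists of the slots in $(u-2^j,u]$. It has size $|I|=2^j$ and owns $2^j$ buffers. There are $Q$ buffers in all.

The server keeps an iterate $c_0$, checkpoints $c_1,\dots,c_J$ and snapshots $s_1,\dots,s_J$. Each buffer is attached to a point. At level $0$ this is $c_0$. At level $j\ge1$ the points are
$$c_j+(p-1)v,\qquad p=1,\dots,2^j,\qquad v=(s_j-c_j)/2^j.$$
We write $\mu_p$ for the true gradient at the point of buffer $p$.

The working jobs of each worker are cut into consecutive groups of $n$, called *accounts*. The last group may be smaller. Accounts are numbered in $[T]$ by first appearance. Buffer $p$ stores the number $n_{ip}$ of jobs from account $i$ and the sum $y_{ip}$ of their replies. Let $n_p=\sum_in_{ip}$.

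### 3.2 Aggregation Function

An explanation of a buffer consists of a mean and a set of accounts to disregard. The next definition is a convex relaxation of this idea.

**Definition 1 (Witness).** Let $k=(T+1)(d+1)$. A *witness* for buffer $p$ consists of $\chi,\beta_1,\dots,\beta_T\in\mathbb R^k$ and $U,V_1,\dots,V_T\in\mathbb R^{k\times d}$ such that $\|\chi\|\le1$ and
$$\sum_in_{ip}\|V_i-\beta_iz^\top\|^2\le\frac{n_p}4\|U-\chi z^\top\|^2\quad\text{for all }z\in\mathbb R^d.\tag{1}$$
Its residuals are $Z_i=(\chi-\beta_i)y_{ip}^\top-n_{ip}(U-V_i)$. We set
$$M_p=(\langle\beta_i,\beta_{i'}\rangle)_{i,i'},\qquad A_p=(\langle Z_i,Z_{i'}\rangle)_{i,i'},\qquad q_p=\|\chi\|^2.$$
Its *estimate* is $G_p=U^\top\chi/q_p$, or $0$ if $q_p=0$.

Intuitively, $M_p$ records who is disregarded, $A_p$ records what is attributed to noise, and $q_p$ is a confidence. The all-zero witness is always available.

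Order the windows $I_1,\dots,I_D$ by last slot, breaking ties by increasing level. Let $\bar A_s$ be the sum of the matrices $A_p$ chosen when $I_s$ was aggregated. Define
$$W_\nu=\frac1T\exp\Big(\theta\sum_{s<\nu}\bar A_s\Big),\qquad \mathcal P=\{P\in\mathbb R^{T\times T}:P\succeq \mathbf I/T,\ \operatorname{tr}P\le2\}.$$
For $P\in\mathcal P$, a *$P$-proposal* for $I_\nu$ is a number $a\in[0,1]$ together with a witness for each buffer of $I_\nu$, such that every $M_p\preceq RP$ and $\sum_pA_p\preceq\Lambda\mathbf I$. Its cost is
$$\gamma=\theta\sum_p\Big(\langle W_\nu,A_p\rangle+\frac{\mathbf 1^\top A_p\mathbf 1}R\Big)+\frac\eta{h_0}\sum_p(a-q_p)_+ .$$

Start with $\Phi_0(P)=(\eta/\ell)\operatorname{tr}(P\ln P-P)$. To aggregate $I_\nu$, minimize
$$\Phi_{\nu-1}(P)+\gamma+\frac{|I_\nu|}{2\eta Q}(2\eta-a)_+^2\tag{2}$$
over $P\in\mathcal P$ and $P$-proposals. Denote the values at a minimizer by $P_\nu,a_\nu,\gamma_\nu$, and output its estimates $G_p$. Then set
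$$\lambda_\nu=\frac{|I_\nu|}{\eta Q}(2\eta-a_\nu)_+,\qquad \Phi_\nu(P)=\Phi_{\nu-1}(P)+\min_{P\text{-proposals}}\{\gamma+\lambda_\nu(1-a)\}.\tag{3}$$
Thus $\lambda_\nu$ is the price of leaving the window unexplained.

**Remark 1.** The quantities $M_p,A_p,q_p$ are linear in the Gram matrix of the $k$ columns of a witness, and (1) is a second-order cone constraint on that matrix. Hence $\Phi_\nu$ is convex, and (2), with the minima in (3) written out, is a convex program of size polynomial in $T$ and $d$.

The minima are attained by compactness. Indeed, the constraints bound $\chi$, $\beta_i$ and $Z_i$. Summing the $Z_i$ and using (1) at $z=0$ bounds $U$, and then $V_i$. We set $V_i=0$ if $n_{ip}=0$, and $U=0$ if $n_p=0$.

### 3.3 Audit and Rollback

A window of level $j\ge1$ estimates $F(s_j)-F(c_j)$. It fits slopes
$$\tilde\alpha\in\arg\min\Big\{\sum_{p=1}^{2^j}|\alpha_p-\langle G_p,v\rangle|\ :\ |\alpha_{p+1}-\alpha_p|\le\eta^2\text{ for all }p\Big\}\tag{4}$$
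and returns $S=\sum_p\tilde\alpha_p$. All levels run at the same time, as shown in Algorithm 1.

> **Algorithm 1: Audited Buffered SGD (ABSGD)**
>
> **Server:** Set all $c_j$ and $s_j$ to $w^0$. For $u=1,\dots,N$:
>
> 1. For each working job, after the worker is named, draw a uniform level and a uniform buffer of that level's current window. Send the buffer's point.
> 2. Let the idle jobs pass, and store the replies to the working jobs.
> 3. For each level $j$ with $2^j\mid u$, in increasing order, aggregate window $(j,u)$ by (2) and (3). Then:
>    - If $j=0$ and the estimate $G$ has $\|G\|\ge3/4$, set $c_0\leftarrow c_0-\eta G/\|G\|$.
>    - If $j\ge1$ and $S\le(2j-1)2^j\eta^2$, *accept*: set $c_j\leftarrow s_j$.
>    - If $j\ge1$ and $S$ is larger, *reject*: set $c_0,\dots,c_{j-1}\leftarrow c_j$.
> 4. For each $j\ge1$ with $2^j\mid u$, set $s_j\leftarrow c_{j-1}$.
>
> Output the point of window $(0,u)$ for a uniform $u\in\{3,\dots,2^J+2\}$.
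>
> **Worker:** Return a stochastic gradient at each received point.

The *move* of window $(j,u)$ is the change of $c_j$ made by its own step or acceptance. It is zero if there is neither. For $j\ge1$, the *children* of $(j,u)$ are $(j-1,u-3\cdot2^{j-1})$ and $(j-1,u-2^j)$. Windows with $u\le0$ are fictitious and have zero moves.

**Proposition 1.** *Consider a window $(j,u)$ with $j\ge1$. If a window of level at least $j$ rejects at slot $u-2^j$, then $s_j=c_j$ during $(j,u)$. Otherwise, the moves of its two children lead consecutively from $c_j$ to $s_j$. In both cases $\|s_j-c_j\|\le2^j\eta$.*

## 4. Convergence

This section states the results. The proofs are in Appendix A. Let $\mathbb E_t$ denote expectation given everything that happens before $g_t$ is drawn.

**Assumption 1 (Lower bound).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Bounded bias).** $\|\mathbb E_tg_t-\nabla F(w_t)\|\le\kappa$.

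**Assumption 3 (Bounded variance).** $\mathbb E_t\|g_t-\mathbb E_tg_t\|^2\le\sigma^2$.

**Assumption 4 ($L$-smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 5 (Bounded share).** The workers that are ever Byzantine receive at most $T/1000$ jobs in total.

Gradients need not be bounded, and Assumption 5 does not restrict when Byzantine jobs occur. If enough workers take part, the server can enforce it by giving no worker more than $T/(1000r)$ jobs.

Define
$$T^*(\varepsilon)=\frac{L\Delta}{\varepsilon^2}\Big(1+\tau+\frac{\sigma^2}{\varepsilon^2}\Big)+r\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\sqrt{L\Delta}}\varepsilon\Big).$$
Lemmas 1–4 use Assumptions 1–5 and the following condition, where $C$ is a sufficiently large absolute constant:
$$T\ge C\ell^{12}\,T^*(\varepsilon),\qquad\kappa\le\varepsilon/(C\ell^4).\tag{5}$$

Given a set $\mathcal B$ of accounts, call a window *flooded* if $\mathcal B$ has more than $1/5$ of the working jobs in its slots. Call buffer $p$ *captured* if $\sum_{i\in\mathcal B}n_{ip}>n_p/4$. Let $x_{ip}=y_{ip}-n_{ip}\mu_p$ for $i\notin\mathcal B$ and $x_{ip}=0$ for $i\in\mathcal B$. Let $X_p=(\langle x_{ip},x_{i'p}\rangle)_{i,i'}$.

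**Lemma 1.** *With probability at least $0.95$, there is a set $\mathcal B$ of at most $R$ accounts such that:*

- *(a) $0.9b\le n_p\le2b$ for every $p$;*
- *(b) the flooded windows cover at most $0.007N$ slots;*
- *(c) the other windows contain at most $h_0$ captured buffers in total;*
- *(d) $\sum_pX_p\preceq\Lambda\mathbf I$ and $\sum_p\mathbf 1^\top X_p\mathbf 1\le R\Lambda$.*

**Lemma 2.** *Suppose $|\mathcal B|\le R$ and (c) and (d) hold. There are "skipped" windows of total size at most $7\eta Q$, and at most $15h_0/\eta$ "exceptional" buffers, such that*
$$\sum_pn_p^2\|G_p-\mu_p\|^2\le768R\Lambda\ell^3/\eta^2 .$$
*The sum is over the non-exceptional buffers of windows that are neither flooded nor skipped.*

Lemma 2 is deterministic. It bounds the error of the whole run by one budget, which is why the cost of $r$ is additive.

Call a window of level $0$ *good* if $\|G_p-\mu_p\|\le1/4$. Call a window of level $j\ge1$ *good* if $|S-F(s_j)+F(c_j)|\le2^j\eta^2$. Fictitious windows are good. All other windows are *bad*.

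**Lemma 3.** *On the event of Lemma 1, the bad windows cover at most $N/100$ slots.*

**Lemma 4.** *If the bad windows cover at most $N/100$ slots, then at most a fraction $0.26$ of the $2^J$ candidate outputs have gradient norm above $1$.*

**Theorem 1.** *Under Assumptions 1–5 and condition (5), against every adversary, ABSGD satisfies $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $2/3$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix any arrival order and $\varepsilon\le c\sqrt{L\Delta}$. Suppose $T\le cT^*(\varepsilon)$ or $\kappa\ge2\varepsilon$. For every randomized method, there are an instance in some dimension satisfying Assumptions 1–4, and an adversary that follows this order and alters at most $r$ replies, such that $\|\nabla F(\hat w)\|>\varepsilon$ with probability at least $2/5$.*

If no worker appears more than $T/(1000r)$ times, Assumption 5 holds automatically. Solving both theorems for $\varepsilon$ gives the minimax rate.

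**Corollary 1.** *For every such order, the least $\varepsilon^2$ that can be guaranteed in all dimensions with probability $2/3$ is, up to a factor polylogarithmic in $T$,*
$$\min\Big\{L\Delta,\ \ \sigma\sqrt{\frac{L\Delta}T}+\frac{L\Delta(1+\tau)}T+\frac{\sigma^2r}T+\frac{L\Delta r^2}{T^2}+\kappa^2\Big\}.$$

The first two terms of the sum are present without attack. The term $\sigma^2r/T$ is the cost of robustly estimating a single gradient. The term $L\Delta r^2/T^2$ is the cost of hiding a steep rise of the loss. The bias term vanishes for identically distributed data.

Once $T\ge r^2\max\{1,\sigma^2/(L\Delta)\}$, both terms containing $r$ are dominated by the first two. The attack-free rate then holds up to logarithms, although a constant fraction of all gradients may be false.

## 5. Conclusion

We have determined the minimax rate of non-convex ABL under arbitrary arrival orders, up to logarithmic factors. Byzantine workers that send a constant fraction of all gradients cost essentially no more than if each lied once.

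The result is theoretical, and we report no experiments. The share $1/1000$ and the logarithmic powers are not optimized, and several earlier methods tolerate shares up to $1/2$ in their settings. The analysis assumes exact solutions of (2), which is far more expensive than a median. The optimal share and a cheap aggregation function with the same guarantee remain open.

## Appendix A. Proof Details

### A.1 Proof of Proposition 1

Let $u_0=u-2^j$. The case $u_0=0$ is immediate. A rejection at level at least $j$ at slot $u_0$ leaves $c_{j-1}=c_j$, so $s_j=c_j$.

Otherwise $(j,u_0)$ accepts. Then $c_j$ is the value of $c_{j-1}$ at the end of slot $u_0-2^j$, and $s_j$ is its value at the end of slot $u_0$. No window of level at least $j$ ends strictly between these times. So $c_{j-1}$ has changed only by the moves of the two children.

Neither $c_j$ nor $s_j$ changes again before $(j,u)$ decides. The length bound follows by induction on $j$. ∎

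### A.2 Proof of Lemma 1

We have $N\le6\cdot10^6K\ell$. Condition (5) therefore gives $J+1\le\ell$, $D\le2N\le T$, $N\tau\le T/20$ and $0.9T\le Qb\le0.95T$. In particular, the slots fit into $T$ jobs. It also gives
$$b\ge C'(1+\sigma^2)\ell^{10},\qquad n\ge C'\sigma^2\ell^{10},\tag{6}$$
where $C'$ grows with $C$. We exclude five events, each of probability at most $0.01$.

**Part (a).** Each $n_p$ is binomial with mean $b$. Apply the Chernoff bound and a union bound.

**Part (b).** Let $\zeta_t=g_t-\mathbb E_tg_t$ and $\rho=10^3\sigma\sqrt n$. The expected number of jobs with $\|\zeta_t\|>\rho$ is at most $10^{-6}T/n$. With probability at least $0.99$, there are at most $10^{-4}T/n\le r$ of them.

Let $\mathcal B$ contain their accounts and all accounts of Byzantine workers. The latter number at most $r+T/(1000n)\le2r$. So $|\mathcal B|\le R$, and $\mathcal B$ has at most $0.0011T$ jobs.

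Windows are dyadic intervals, so the maximal flooded ones are disjoint. Each slot has at least $0.9T/N$ working jobs. Hence the flooded windows cover at most $5\cdot0.0011N/0.9<0.007N$ slots.

**Part (c).** Fix a set $\mathcal S$ of at most $R$ accounts and a set of $h=\lceil h_0\rceil$ buffers. Count a job of $\mathcal S$ if it lands in one of these buffers and is among the first $\lfloor|I|(J+1)b/5\rfloor$ working jobs of $\mathcal S$ in that buffer's window $I$.

Buffers are drawn after the worker is named. Therefore the conditional probabilities of being counted sum to at most $hb/5$. By the Chernoff bound for adapted indicators, the count reaches $0.225hb$ with probability at most $e^{-hb/960}$. There are at most $e^{R\ell+h\ell}$ choices of the two sets. Since $b\ge2000\ell$, the union has probability at most
$$e^{R\ell-hb/2000}\le e^{-R\ell}\le0.01.$$
Under (a), any $h$ captured buffers in non-flooded windows would give a count above $0.225hb$ for $\mathcal S=\mathcal B$. So there are at most $h-1<h_0$.

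**Part (d).** Let $\xi_t$ be $\zeta_t\mathbb 1\{\|\zeta_t\|\le\rho\}$ minus its conditional mean. Let $\Xi$ be the block matrix whose $(p,i)$ entry is the sum of the column vectors $\xi_t$ over the jobs of account $i$ in buffer $p$.

We first remove the dimension, in the spirit of Kallenberg and Sztencel (1991). Suppose $\xi_1,\dots,\xi_{t-1}$ have been embedded isometrically in $\mathbb R^{t-1}$. Map the component of $\xi_t$ in their span by this isometry. Put the length of the orthogonal component in coordinate $t$, with an independent random sign. This gives martingale differences in $\mathbb R^T$ with the same inner products, and hence the same $\|\Xi\|_{\rm op}$.

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Consider a $d_1\times d_2$ martingale starting at $0$, with increments $Y_t$ of operator norm at most $H$. The probability that its operator norm reaches $x$, while $\sum\mathbb E_tY_tY_t^\top$ and $\sum\mathbb E_tY_t^\top Y_t$ both have operator norm at most $V$, is at most
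$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+Hx/3}\Big).$$
Here $d_1+d_2\le2T^2$ and $H=2\rho$. Under (a) we may take $V=\sigma^2\max(n,2b)$. So, outside an event of probability $0.01$,
$$\|\Xi\|_{\rm op}^2=O(\sigma^2(n+b)\ell^2).$$
By Markov's inequality, $\|\Xi\mathbf 1\|^2\le100\sigma^2T\le100\sigma^2rn$ with probability at least $0.99$.

For a job outside $\mathcal B$, the reply is $\nabla F(w_t)+\xi_t+e_t$, where $\|e_t\|\le\kappa':=\kappa+\sigma/\sqrt n$. Form the block matrix $\mathcal E$ from these $e_t$. Its block norms have row sums at most $2b\kappa'$ and column sums at most $n\kappa'$. Hence $\|\mathcal E\|_{\rm op}^2\le2nb\kappa'^2$ by Schur's test, and $\|\mathcal E\mathbf 1\|^2\le2bT\kappa'^2\le2rnb\kappa'^2$.

The matrix $(x_{ip})$ is $\Xi+\mathcal E$ with the columns in $\mathcal B$ set to zero. Also $\|\Xi\mathbf 1_{\mathcal B}\|^2\le R\|\Xi\|_{\rm op}^2$. Thus (d) holds with $\Lambda$ replaced by $O(\sigma^2(n+b)\ell^2+\kappa^2nb)$. By (5) and (6), this is at most $\eta^8nb=\Lambda$. ∎

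### A.3 Proof of Lemma 2

We begin with two lemmas. The first compares an arbitrary witness with the truth.

**Lemma 5.** *If $p$ is not captured, it has a witness with $q_p=1$, $A_p=X_p$ and $M_p=\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top$. Moreover, every witness for $p$ satisfies*
$$q_pn_p^2\|G_p-\mu_p\|^2\le64\big(\mathbf 1^\top X_p\mathbf 1+\langle M_p,X_p\rangle+\mathbf 1^\top A_p\mathbf 1+\mathbf 1_{\mathcal B}^\top A_p\mathbf 1_{\mathcal B}\big).$$

*Proof.* For the first claim, take a unit vector $\chi$, $\beta_i=\mathbb 1\{i\in\mathcal B\}\chi$, $U=\chi\mu_p^\top$ and $V_i=\beta_i\mu_p^\top$.

For the second, let $E=U-\chi\mu_p^\top$. For $i\notin\mathcal B$,
$$n_{ip}E=(\chi-\beta_i)x_{ip}^\top-Z_i+n_{ip}(V_i-\beta_i\mu_p^\top).$$
Sum over $i\notin\mathcal B$. The left side has norm at least $\frac34n_p\|E\|$. By Cauchy–Schwarz and (1), the last terms sum to a matrix of norm at most $\frac12n_p\|E\|$. Therefore
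$$\frac{n_p}4\|E\|\le\Big\|\sum_ix_{ip}\Big\|+\Big\|\sum_i\beta_ix_{ip}^\top\Big\|+\Big\|\sum_iZ_i\Big\|+\Big\|\sum_{i\in\mathcal B}Z_i\Big\|.$$
The squares of these four norms are the four terms in the claim. Finally, $E^\top\chi=q_p(G_p-\mu_p)$ gives $q_p\|G_p-\mu_p\|^2\le\|E\|^2$. ∎

The second lemma is a matrix form of the Rademacher–Menshov argument.

**Lemma 6.** *Let $H_0=0$, let $H_1,\dots,H_\nu\succeq0$ with $\nu\le T$, and let $\varphi_0=0$. Suppose $\|H_e^{1/2}-H_s^{1/2}\|^2\le\varphi_e-\varphi_s$ for all $0\le s<e\le\nu$. If $Y_s\succeq0$ and $\sum_sY_s\preceq\Lambda\mathbf I$, then*
$$\sum_{s=1}^\nu\langle H_s,Y_s\rangle\le\ell^2\Lambda\varphi_\nu.$$

*Proof.* For a dyadic interval $\mathcal J=(s,e]\subseteq(0,\nu]$, put $\delta_{\mathcal J}=H_e^{1/2}-H_s^{1/2}$. Each $H_s^{1/2}$ is a sum of at most $\ell$ distinct such increments. Hence
$$\langle H_s,Y_s\rangle=\|H_s^{1/2}Y_s^{1/2}\|^2\le\ell\sum_{\mathcal J}\|\delta_{\mathcal J}Y_s^{1/2}\|^2 .$$
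Summing over $s$ gives at most $\ell\Lambda\sum_{\mathcal J}\|\delta_{\mathcal J}\|^2$. Intervals of one length contribute at most $\varphi_\nu$ to the last sum, and there are at most $\ell$ lengths. ∎

We also use the following standard inequality for $H,H'\succ0$:
$$\|H^{1/2}-H'^{1/2}\|^2\le\mathrm{KL}(H,H'):=\operatorname{tr}(H\ln H-H\ln H'-H+H').\tag{7}$$
It follows from the scalar case by expanding both sides in the two eigenbases.

Now we prove Lemma 2. Let $\bar X_\nu$ be the sum of $X_p$ over the buffers of $I_\nu$, and let $f_\nu=\min_{\mathcal P}\Phi_\nu$.

**Step 1: The cost of the algorithm.** The last term of (2) is differentiable, with derivative $-\lambda_\nu$ at $a_\nu$. By convexity, the chosen minimizer remains a minimizer when that term is replaced by $\lambda_\nu(1-a)$. So $P_\nu$ minimizes $\Phi_\nu$, and
$$f_\nu\ge f_{\nu-1}+\gamma_\nu+\lambda_\nu(1-a_\nu).\tag{8}$$
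Since $\sum_\nu|I_\nu|=Q$ and $a(2\eta-a)\le\eta^2$, we have $\sum_\nu\lambda_\nu\le2$ and $\sum_\nu\lambda_\nu a_\nu\le\eta$.

**Step 2: The cost of the truth.** Let $P^*=\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top/R+\mathbf I/T\in\mathcal P$. On a flooded window, use $a=0$ and zero witnesses. On any other window, use $a=1$, zero witnesses on captured buffers, and the witness of Lemma 5 elsewhere. These are $P^*$-proposals by (d).

For $s<e$ we have $\ln W_e\succeq\ln W_s$, so $\mathrm{KL}(W_s,W_e)\le\operatorname{tr}W_e-\operatorname{tr}W_s$. By (7) and Lemma 6 with $\varphi_s=\operatorname{tr}W_s$,
$$\theta\sum_{s\le\nu}\langle W_s,\bar X_s\rangle\le\eta\operatorname{tr}W_\nu .$$
The other two parts of the cost each total at most $\eta$, by (d) and (c). Also $-2\eta\le\Phi_0\le0$ on $\mathcal P$. Thus
$$f_\nu-f_0\le\eta(\operatorname{tr}W_\nu+4)+\sum_{s\le\nu,\ \text{flooded}}\lambda_s.\tag{9}$$
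Combining (8) and (9), the prices of the flooded windows cancel:
$$\sum_{s\le\nu}\gamma_s+\sum_{s\le\nu,\ \text{not flooded}}\lambda_s\le\eta(\operatorname{tr}W_\nu+5).\tag{10}$$

**Step 3: The residuals stay small.** Since $0\preceq\theta\bar A_\nu\preceq\mathbf I$, the Golden–Thompson inequality gives
$$\operatorname{tr}W_{\nu+1}\le\operatorname{tr}W_\nu+2\theta\langle W_\nu,\bar A_\nu\rangle\le\operatorname{tr}W_\nu+2\gamma_\nu .$$
We have $\operatorname{tr}W_1=1$. If $\operatorname{tr}W_\nu\le2$, then (10) gives $\operatorname{tr}W_{\nu+1}\le1+14\eta\le2$. By induction this holds up to $W_{D+1}$, and so
$$\sum_\nu\gamma_\nu+\sum_{\nu\text{ not flooded}}\lambda_\nu\le7\eta,\qquad\sum_\nu\bar A_\nu\preceq\frac{\ln(2T)}\theta\mathbf I\preceq\frac{\Lambda\ell^3}\eta\mathbf I.\tag{11}$$

**Step 4: The matrices $P_\nu$ move slowly.** Let $1\le s<e$. The function $\Phi_s-\Phi_0$ is convex, and the Bregman divergence of $\Phi_0$ is $(\eta/\ell)\mathrm{KL}$. Optimality of $P_s$, together with $\Phi_s\le\Phi_e$, gives
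$$\frac\eta\ell\,\mathrm{KL}(P_e,P_s)\le\Phi_s(P_e)-f_s\le f_e-f_s .$$
By (9), $f_D-f_0\le3$. Apply (7) and Lemma 6 with $\varphi_s=2+(\ell/\eta)(f_s-f_0)$ for $s\ge1$. Since $\varphi_D\le4\ell/\eta$,
$$\sum_p\langle M_p,X_p\rangle\le R\sum_\nu\langle P_\nu,\bar X_\nu\rangle\le4R\Lambda\ell^3/\eta.\tag{12}$$

**Step 5: The error bound.** Call a non-flooded window *skipped* if $a_\nu<\eta$. It has $\lambda_\nu\ge|I_\nu|/Q$. By (11), the skipped windows have total size at most $7\eta Q$.

In windows that are neither flooded nor skipped, call a buffer *exceptional* if it is captured or $q_p<\eta/2$. A buffer of the second kind adds at least $\eta^2/(2h_0)$ to the cost. So there are at most $h_0+14h_0/\eta\le15h_0/\eta$ exceptional buffers.

Sum Lemma 5 over the other buffers of these windows. By (d), (12) and (11), its four terms total at most
$$R\Lambda+\frac{4R\Lambda\ell^3}\eta+7R\Lambda\ell^2+\frac{R\Lambda\ell^3}\eta\le\frac{6R\Lambda\ell^3}\eta .$$
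The claim follows from $q_p\ge\eta/2$. ∎

### A.4 Proof of Lemma 3

We first show that (4) corrects a few arbitrary estimates.

**Lemma 7.** *In a window of level $j\ge1$, let $\mathcal X$ be a set of $h\le2^j/3$ buffers, and let $\omega=\eta\sum_{p\notin\mathcal X}\|G_p-\mu_p\|$. Then*
$$|S-F(s_j)+F(c_j)|\le6\omega+24h^2\eta^2+2^{j-1}\eta^2 .$$

*Proof.* Proposition 1 gives $\|v\|\le\eta$. By smoothness, the true slopes $\alpha_p=\langle\mu_p,v\rangle$ are feasible in (4), and their sum is within $2^{j-1}\eta^2$ of $F(s_j)-F(c_j)$.

Let $e_p=|\tilde\alpha_p-\alpha_p|$. Write $e_{\rm in}$ and $e_{\rm out}$ for its sums inside and outside $\mathcal X$. Optimality in (4) and the triangle inequality give $e_{\rm out}\le2\omega+e_{\rm in}$.

Each $p\in\mathcal X$ lies in a block of $3h$ consecutive indices, at least $2h$ of which are outside $\mathcal X$. So we can greedily give each $p\in\mathcal X$ two partners outside $\mathcal X$ within distance $3h$, with all partners distinct. Since $|e_{p+1}-e_p|\le2\eta^2$, this gives $e_{\rm in}\le e_{\rm out}/2+6h^2\eta^2$.

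The two inequalities imply $e_{\rm in}+e_{\rm out}\le6\omega+24h^2\eta^2$. ∎

Consider a window $I$ that is neither flooded nor skipped. Suppose that

- (i) it has at most $\sqrt{|I|}/10$ exceptional buffers, and
- (ii) its other buffers satisfy $\sum\|G_p-\mu_p\|^2\le\eta^2|I|/625$.

Then $I$ is good. At level $0$ this is immediate. At higher levels, Cauchy–Schwarz gives $\omega\le\eta^2|I|/25$, so Lemma 7 bounds the error by $(0.24+0.24+0.5)\eta^2|I|$.

The windows violating (i) have total size at most $100(15h_0/\eta)^2=O(r^2K^2\ell^8/T^2)$. This is at most $N/1000$, because $T\ge C\ell^{12}r\sqrt K$ and $N\ge K$.

For (ii), use Lemma 2, $n_p\ge0.9b$ and $rn\le2T\le2N\ell b/0.9$. The squared errors sum to at most $10^4N\eta^6\ell^4$. So the windows violating (ii) have total size at most $625\cdot10^4(\eta\ell)^4N\le N/1000$.

Flooded windows cover at most $0.007N$ slots, and skipped windows at most $7\eta Q\le0.0007N$. The total is below $N/100$. ∎

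### A.5 Proof of Lemma 4 and Theorem 1

Let $\Gamma(I)$ be the decrease of $F$ along the move of window $I$.

A good window of level $0$ moves whenever $\|\nabla F(c_0)\|>1$. If it moves, then $\langle\nabla F(c_0),G/\|G\|\rangle\ge1/2$, so $\Gamma\ge\eta/2-\eta^2/2\ge\eta/4$. Together with the acceptance rule, this shows that every good window of level $j\ge0$ has
$$\Gamma\ge-2j\,2^j\eta^2.\tag{13}$$

If a window of level $j\ge1$ and both its children are good, then it accepts. Indeed, Proposition 1 and (13) give $F(s_j)-F(c_j)\le(2j-2)2^j\eta^2$, so $S\le(2j-1)2^j\eta^2$.

Extend each bad window by three times its length on both sides. Call a slot *clean* if it lies in no extension. It suffices to extend the maximal bad windows, which are disjoint. Hence at most $7N/100=0.21\cdot2^J$ slots are not clean. From the positions of the children:

> $(*)$ If $(j,u)$ or one of its children is bad, then no slot in $(u-3\cdot2^j,u]$ is clean.

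By induction, the level-$0$ descendants of $(j,u)$ are the slots in $(u-3\cdot2^j+2,\ u-2^{j+1}+2]$. Let $Y(I)$ count the clean, non-fictitious ones whose point has gradient norm above $1$. We claim that every good window $I=(j,u)$ satisfies
$$\Gamma(I)\ge\frac\eta4Y(I)-2j\,2^j\eta^2.\tag{14}$$

This is already shown if $j=0$ or $Y(I)=0$. Otherwise $I$ has a clean descendant, so both children are good by $(*)$, and $I$ accepts. Suppose a window of level $j'\ge j$ rejected at slot $u_0=u-2^j$. Then it or one of its children is bad. By $(*)$, no slot in $(u_0-3\cdot2^{j'},u_0]$ is clean. This interval contains all level-$0$ descendants of $I$, a contradiction. By Proposition 1, $\Gamma(I)$ is therefore the sum of $\Gamma$ over its children, and (14) follows by induction.

The three windows of level $J$ are good, since each covers $N/3$ slots. The checkpoint $c_J$ changes only by their moves, so their decreases sum to at most $K$. The last one has descendants $3,\dots,2^J+2$. For that window, (13) and (14) give
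$$\frac{Y}{2^J}\le\frac{4K}{\eta2^J}+24J\eta<0.05 .$$
Adding the fraction $0.21$ of slots that are not clean proves Lemma 4.

By Lemmas 1, 3 and 4, ABSGD fails with probability at most $0.05+0.26<1/3$. This proves Theorem 1. ∎

### A.6 Proof of Theorem 2

We return to the original units and take $w^0=0$. Note that $K\ge c^{-2}$. If $T\le cT^*$, then $T$ is at most $4c$ times one of
$$K\sigma^2/\varepsilon^2,\qquad K(1+\tau),\qquad r\sigma^2/\varepsilon^2,\qquad r\sqrt K .$$

**The first two terms.** We use the following result, established in the proof of Theorem 3 of Arjevani et al. (2023), which builds on Carmon et al. (2020). There is $c_1>0$ such that, for $\varepsilon\le c_1\sqrt{L\Delta}$ and every randomized method making a fixed number of simultaneous queries per round, some unbiased instance satisfying Assumptions 1, 3 and 4 has this property. With probability at least $1/2$, all queries in the first $c_1K(1+\sigma^2/\varepsilon^2)$ rounds have gradient norm above $\varepsilon$. The construction includes the noiseless case.

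Treat $\hat w$ as one more query. For the first term, use one query per round. For the second, use exact gradients and deliver the replies in blocks of $\tau+1$. This leaves $\lceil T/(\tau+1)\rceil+1\le c_1K$ rounds when $c$ is small.

**The third term and the bias.** We use the usual two-point argument of robust statistics. Let $F_\pm(w)=Lw^2/2\pm2\varepsilon w$ on $\mathbb R$. The gap is $2\varepsilon^2/L\le\Delta$, and no point is $\varepsilon$-stationary for both functions.

Let $\pi=r/(10T)$. Let $g_t=Lw_t\pm2\varepsilon/\pi$ with probability $\pi$, and $g_t=Lw_t$ otherwise. This is unbiased, with variance at most $40\varepsilon^2T/r\le\sigma^2$. The adversary changes replies to $Lw_t$, at most $r$ times. By Markov's inequality, this hides all the others with probability at least $0.9$. A run that always receives $Lw_t$ fails with probability at least $1/2$ for one of the signs. The real run thus fails with probability at least $2/5$.

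If $\kappa\ge2\varepsilon$, the replies $g_t=Lw_t$ are valid for both signs without any attack.

**The fourth term.** We use a variant of the periodic function of Chewi et al. (2023). Let $\Pi=\Delta/(2\varepsilon)$, let $z$ be uniform on $[0,\Pi]$, and set
$$F_z'(w)=-2\varepsilon+\sum_{i\in\mathbb Z}\big(\sqrt{L\Delta}-L|w-z-i\Pi|\big)_+ .$$
The tents are disjoint, and each has area $\Delta=2\varepsilon\Pi$. So $F_z$ is $L$-smooth and periodic, and its gap is at most $2\varepsilon\Pi=\Delta$. A fixed point lies under a tent with probability $4/\sqrt K$.

Gradients are exact, and the adversary changes replies to $-2\varepsilon$, at most $r$ times. The run that always receives $-2\varepsilon$ is independent of $z$. For small $c$, its expected number of queries under tents is $4T/\sqrt K\le r/4$, and its output lies under a tent with probability at most $1/4$. So with probability at least $1/2$ the real run coincides with it and $|F_z'(\hat w)|=2\varepsilon$. Some fixed $z$ attains this probability. ∎

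## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.
- Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. *ICLR*, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 1997.
- P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
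- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- T. Dahan, K. Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. *NeurIPS*, 2024.
- G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, M. Taziki. Asynchronous Byzantine machine learning (the case of SGD). *ICML*, 2018.
- Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
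- O. Kallenberg, R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 1991.
- D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. *SODA*, 2024.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- L. Schulman. Communication on noisy channels: A coding theorem for computation. *FOCS*, 1992.
- J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- C. Xie, S. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. *ICML*, 2020.
- Y.-R. Yang, W.-J. Li. Buffered asynchronous SGD for Byzantine learning. arXiv:2003.00937, 2020.
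- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.
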